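# A Short Proof of Consistent Estimation for Counterfactual Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees of counterfactual fairness depend on recovering quantities that are never observed. Ma, Melnychuk, Frauen and Feuerriegel showed that, for a scalar mediator with a monotone mechanism, an optimal smooth generator of their adversarial network is one of two explicit quantile maps. Their proof uses a divergence calculation, a change of variables, and a cited classification of the solutions of a density equation. In this paper, we give a short, self-contained proof that needs none of these. At the optimum, the maps generated between two groups undo each other, so they are injective and therefore monotone. The proof uses continuity in place of differentiability, requires no densities, and treats any finite number of groups at once.

## 1 Introduction

A prediction is *counterfactually fair* if it would stay the same had the individual's sensitive attribute been different [3]. To enforce this, one must know how the *mediators*, that is, the variables affected by the attribute, would have changed.

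Ma et al. [1] learn these counterfactual mediators with a generative adversarial network (GAN). Their main theorem [1, Lemma 1] makes two claims. First, the true counterfactual of a scalar mediator is given by one of two quantile maps. Second, every optimal generator that is continuously differentiable is also one of these maps.

The difficulty is to show that the generator is monotone, since nothing in its definition makes it so. The proof in [1] arrives at an equality of *joint* laws, keeps only the *marginals*, and then appeals to a classification result from [2]. We keep the joint laws, from which injectivity can be read off directly.

This paper makes three **contributions**. (1) We prove both claims from Gibbs' inequality, the intermediate value theorem, and the definition of a quantile. (2) The same argument gives the multi-group extension and the fairness bound of [1]. (3) We show by examples that the marginals alone do not suffice, and that a condition on the noise, left implicit in [1], cannot be dropped.

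**Table 1:** The two proofs compared.

| | Ma et al. [1] | This paper |
|---|---|---|
| True counterfactual | cited from [2, 4] | proved directly |
| Optimum of the game | density ratio, Jensen–Shannon divergence | Gibbs' inequality |
| Monotonicity of the generator | change of variables, then [2, Corollary 3] | intermediate value theorem |
| Regularity used | $C^1$ maps, finite densities | continuous maps |
| More than two groups | second derivation | same proof |

## 2 Related work

**Counterfactuals under monotone mechanisms:** It is well known that monotone mechanisms lead to quantile-to-quantile counterfactuals; see Matzkin [5], Nasr-Esfahany et al. [4, Theorem 5.1], and Melnychuk et al. [2]. Lemma 1 below is this classical fact. Braun et al. [6] describe the remaining ambiguity for general diffeomorphic mechanisms. These identification results assume invertibility, whereas for the generator it has to be derived.

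**Adversarial invariance:** Training against an optimal classifier enforces independence from the label, provided that independence is attainable; see Louppe et al. [7, Proposition 1]. The discriminator in [1] guesses which coordinate is factual, as in GANITE [8]. For this type of discriminator, Tamano and Imaizumi [9, Section 2.1] note that the resulting independence identifies the marginal laws but by itself permits any coupling. Our Step 1 is the same invariance principle.

**Joint distribution matching:** Donahue et al. [10, Theorem 2] and Dumoulin et al. [11, Proposition 3] showed that the deterministic encoder and decoder of an optimal bidirectional GAN are inverse almost everywhere. Our Step 2 borrows this idea.

**Research gap:** The ingredients are therefore known. What we add is the observation that the game in [1] is a conditional bidirectional GAN, which makes the analytic part of their proof unnecessary. We know of no earlier proof of their theorem along these lines.

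## 3 Problem setup

**Notation:** Let $X$ be a vector of covariates and $A\in\{0,\dots,k-1\}$ a sensitive attribute, with $k\ge2$. In the structural causal model of [1], the mediator and its potential values are

$$M=f(X,A,U),\qquad M_a=f(X,a,U).$$

Here $f$ is measurable with values in $\mathcal M\subseteq\mathbb R$, and the noise $U$ is independent of $(X,A)$. We say that a random variable *fills* an open interval if it takes its values there and lies in each nonempty open subinterval with positive probability.

**Assumptions:**

1. *Overlap:* $\pi_a(X):=\mathbb P(A=a\mid X)>0$ almost surely, for every $a$.
2. *Bijective generation mechanism:* each $f(x,a,\cdot)$ is continuous and strictly monotone. The direction may depend on $(x,a)$.
3. *No gaps:* $U$ fills an open interval $\mathcal U$, possibly unbounded.

Ma et al. assume (1) and a $C^1$ version of (2). They do not state (3), but their proof relies on [2], where the noise is uniform on the unit interval [2, Definition 1]. Without a condition of this kind their second claim is false (Example 2). Assumption (3) covers uniform and Gaussian noise, and it also allows atoms and singular laws.

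Given $X=x$, the variable $M_a$ fills the open interval $I_a=f(x,a,\mathcal U)$. Since $U$ is independent of $(X,A)$, its distribution function $F_a$ is that of the observable law $\mathbb P(M\mid X=x,A=a)$. We suppress the dependence on $x$. With $F_b^{-1}(p)=\inf\{y:F_b(y)\ge p\}$, the two quantile maps on $I_a$ are

$$T^+_{ab}(m)=F_b^{-1}\big(F_a(m)\big),\qquad T^-_{ab}(m)=F_b^{-1}\big(1-F_a(m)\big).$$

They differ by the reflection $p\mapsto1-p$, which is the measure-preserving indeterminacy of [1].

**Objective:** A *generator* is a measurable map $G(x,a,m)\in\mathcal M^k$. It completes the observation to a vector $Z$ with

$$Z_A=M,\qquad Z_b=G(X,A,M)_b\quad(b\ne A).$$

A *discriminator* is a measurable map $D(x,z)$ whose values are probability vectors of length $k$. For a weight $\alpha\ge0$, the loss of [1] is

$$\mathcal L(G)=\sup_D\,\mathbb E\big[\log D(X,Z)_A\big]+\alpha\,\mathbb E\big[(M-G(X,A,M)_A)^2\big].$$

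Let $\mathcal G$ be the set of its minimizers. As in [1], *consistent estimation* refers to these population minimizers.

## 4 Consistency through invertibility

**Overview:** The argument has two steps. We describe them here, state the results, and give the complete proof in Appendix A.

### 4.1 Step 1: An optimal generator hides the attribute

A discriminator can always ignore $Z$ and report $\pi(X)$. Against the true counterfactuals it can do no better. It therefore can do no better against any optimal generator, and this forces $Z$ to be independent of $A$ given $X$.

### 4.2 Step 2: Hiding the attribute forces monotonicity

*Why can the generator not fold two mediator values into one?* In group $a$, the coordinate $Z_b$ is a function of $Z_a$. In group $b$, the coordinate $Z_a$ is a function of $Z_b$. As $Z$ has the same law in both groups, both relations hold together, so the second function undoes the first. A continuous injection on an interval is monotone, and a monotone map is determined by its direction and the two laws that it connects.

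### 4.3 Theoretical results

**Theorem 1** (Consistent estimation up to reflection; [1, Lemma 1 and Corollary 1]). *Suppose that Assumptions 1–3 hold, and let $a\ne b$.*

1. *For almost every $x$, there is $T\in\{T^+_{ab},T^-_{ab}\}$ such that*
$$\mathbb P(M_b\mid X=x,A=a,M=m)=\delta_{T(m)},\qquad m\in I_a.$$
2. *If $G\in\mathcal G$ is continuous in $m$, then for almost every $x$ the function $G(x,a,\cdot)_b$ equals $T^+_{ab}$ on all of $I_a$ or equals $T^-_{ab}$ on all of $I_a$.*

*Proof.* See Appendix A.1.

**Remark 1.** One may instead minimize $\mathcal L$ only over generators that are $C^1$ in $m$. When $f$ is $C^1$ in the noise and the mediator has conditional densities, as in the proof of [1], such a restricted minimizer still belongs to $\mathcal G$ (Appendix B). Theorem 1 thus covers this reading too. Its proof does not use Appendix B.

For the fairness bound, let $k=2$ and $A'=1-A$, and write $\hat M_{A'}=G(X,A,M)_{A'}$. The unfairness of a predictor $h$ and the regularizer of [1] are

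$$\mathit{CF}(h)=\mathbb E\|h(X,M)-h(X,M_{A'})\|^2,\qquad \mathcal R_{\rm cm}(h,G)=\mathbb E\|h(X,M)-h(X,\hat M_{A'})\|^2.$$

**Corollary 1** (Fairness bound). *Under Assumptions 1–3, every measurable $h$ satisfies*

$$\mathit{CF}(h)\le\sup_{G\in\mathcal G}\mathcal R_{\rm cm}(h,G).$$

*Proof.* See Appendix A.2.

In this setting, Corollary 1 implies [1, Lemma 2], which assumes that $h$ is Lipschitz and has a further nonnegative term on the right.

## 5 Examples

In both examples, $X$ is constant, $A$ is a fair coin, and $\mathcal M=\mathbb R$.

**Example 1 (Marginals do not suffice):** Let $U$ be uniform on $(0,1)$ and $M_0=M_1=\sin^2(\pi U/2)$. The logistic map $g(m)=4m(1-m)$ of Ulam and von Neumann [12] gives $g(M_0)=\sin^2(\pi U)$, which has the law of $M_1$. Thus $g$ is smooth and matches the marginals, but it is not monotone.

The density here is unbounded. An argument from marginals must exclude such cases, and [1] imposes a finite-density condition in a footnote. Theorem 1 applies to this model as it stands: $g$ is not injective, so no optimal generator uses it.

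**Example 2 (Gaps must be excluded):** Let $M_0=M_1=U$ be uniform on $[-2,-1]\cup[1,2]$. Almost everywhere, the two quantile maps are $m$ and $-m$. Choose a smooth $g:\mathbb R\to\mathbb R$ with $g(m)=m$ on $[-2,-1]$ and $g(m)=3-m$ on $[1,2]$. Let $G$ output $m$ in the factual coordinate and $g(m)$ in the other.

On the support, $g$ is a measure-preserving involution, so $(U,g(U))$ and $(g(U),U)$ have the same law. Hence $Z$ is independent of $A$, and $G$ attains the least possible loss, $-\log2$. This generator is smooth and optimal, yet it is neither quantile map.

## 6 Discussion

**Flexibility:** The mediator needs to be scalar only when we pass from injectivity to the quantile formula. Since differentiability is never used, the theorem also covers generators with ReLU or LeakyReLU activations, such as those implemented in [1].

**Limitations:** Like the original, the theorem concerns exact population optima and says nothing about finite samples or the convergence of training. The sign chosen by a generator may vary with $x$ and need not be the true one.

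# Supplementary Materials

## A Theoretical results

### A.1 Proof of counterfactual consistency

**Lemma 1** (Monotone maps are quantile maps). *Condition on $X=x$. If $g:I_a\to\mathbb R$ is strictly monotone and $g(M_a)$ has the law of $M_b$, then $g=T^+_{ab}$ or $g=T^-_{ab}$.*

*Proof.* Let $m\in I_a$ and $y=g(m)$. If $g$ increases, then $\mathbb P(M_b\le y)=F_a(m)$. If $g$ decreases, then $\mathbb P(M_b<y)=1-F_a(m)$. Call this number $p$. In both cases $0<p<1$ and

$$\mathbb P(M_b<y)\le p\le\mathbb P(M_b\le y).\tag{1}$$

The point $F_b^{-1}(p)$ also satisfies (1). Two distinct solutions of (1) would enclose an open interval of probability zero with mass on both sides, which is impossible because $M_b$ fills $I_b$. Hence $y=F_b^{-1}(p)$. ∎

*Proof of Theorem 1.* Define the *true generator* by

$$G^*(x,a,m)_b=f(x,b,u)\quad\text{when } m=f(x,a,u),\ u\in\mathcal U,$$

and by $G^*(x,a,m)_b=m$ when $m\notin I_a$. It is well defined and measurable, since $u$ is determined by comparing $m$ with $f(x,a,r)$ for rational $r\in\mathcal U$.

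**Statement 1.** Given $X=x$, the map $G^*(x,a,\cdot)_b$ is strictly monotone on $I_a$ and sends $M_a$ to $M_b$. The counterfactual law is therefore the point mass at $G^*(x,a,m)_b$, and Lemma 1 gives the formula.

**Statement 2.** *(i) Independence.* For any generator, put $q_j=\mathbb P(A=j\mid X,Z)$. Gibbs' inequality, which follows from $\log t\le t-1$, gives

$$\mathbb E\log D(X,Z)_A=\mathbb E\sum_j q_j\log D(X,Z)_j\le\mathbb E\sum_j q_j\log q_j.$$

The right side is finite, and equality holds exactly when $D(X,Z)=q$ almost surely. So $q$ is the unique best discriminator.

The discriminator $\pi(X)$ scores $c=\mathbb E\log\pi_A(X)$ against every generator, so $\mathcal L\ge c$. For $G^*$, the reconstruction term vanishes and $Z=(M_0,\dots,M_{k-1})$ is a function of $(X,U)$. Hence $q=\pi(X)$ for this generator, and

$$\mathcal L(G^*)=c=\min\mathcal L.\tag{2}$$

Now let $G\in\mathcal G$. By (2), no discriminator scores more than $c$ against $G$, so $\pi(X)$ is a best one. By uniqueness, $q=\pi(X)$. That is, $Z$ is independent of $A$ given $X$.

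*(ii) Monotonicity.* Condition on $X=x$, for $x$ outside a null set. By (i) and overlap, the law of $Z$ is unchanged by conditioning on any value of $A$. Put $g=G(x,a,\cdot)_b$ and $\tilde g=G(x,b,\cdot)_a$. Computing this law first given $A=a$ and then given $A=b$, we find

$$Z_a\sim M_a,\quad Z_b=g(Z_a)\ \text{a.s.},\qquad\text{and}\qquad Z_b\sim M_b,\quad Z_a=\tilde g(Z_b)\ \text{a.s.},$$

where $\sim$ denotes equality in law. It follows that $g(M_a)\sim M_b$ and that $\tilde g(g(M_a))=M_a$ almost surely.

Since $M_a$ fills $I_a$, the identity $\tilde g(g(m))=m$ holds on a dense subset of $I_a$, and by continuity on all of $I_a$. Thus $g$ is a continuous injection on an interval. By the intermediate value theorem it is strictly monotone, and Lemma 1 completes the proof. ∎

**Remark 2.** Statement 1 does not depend on the absence of gaps. For any noise law, the same computation places the point mass at a solution of (1), that is, at a $p$-quantile of $M_b$. If $U$ has no atoms, then $F_a(M_a)$ is uniform, so $p$ almost surely avoids the countably many levels at which the quantile is not unique. The stated formula then holds almost surely.

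### A.2 Proof of Corollary 1

By (2), $G^*\in\mathcal G$. By the definition of $G^*$, we have $\mathit{CF}(h)=\mathcal R_{\rm cm}(h,G^*)$. ∎

Ma et al. already point to the presence of a correct generator in $\mathcal G$ when they interpret their bound. Their proof of it applies the triangle inequality to squared norms, which is not valid in general. For an arbitrary generator and a $C$-Lipschitz predictor, Minkowski's inequality gives the correct form of that step, with no assumption on the mechanism:

$$\mathit{CF}(h)^{1/2}\le\mathcal R_{\rm cm}(h,G)^{1/2}+C\,\big(\mathbb E|M_{A'}-\hat M_{A'}|^2\big)^{1/2}.$$

## B Minimizing over smooth generators

The proof in [1] takes for granted that the generator can bring the divergence to zero. If only $C^1$ generators compete, this needs justification, because $G^*$ need not be $C^1$.

**Lemma 2.** *In addition to Assumptions 1–3, suppose that $f$ is $C^1$ in $u$ and that the laws $\mathbb P(M\mid X=x,A=a)$ have densities. Then the infimum of $\mathcal L$ over generators that are $C^1$ in $m$ equals $c$. In particular, any minimizer within this class belongs to $\mathcal G$.*

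*Proof.* By the inverse function theorem, $G^*(x,a,\cdot)$ is $C^1$ on the open set

$$O_{x,a}=\{f(x,a,u):u\in\mathcal U,\ \partial_uf(x,a,u)\ne0\}.$$

The critical values of a $C^1$ function of one variable have Lebesgue measure zero (Sard's theorem), so $M\in O_{X,A}$ almost surely.

List the nondegenerate compact intervals with rational endpoints as $K_1,K_2,\dots$. Choose smooth $\beta_i:\mathbb R\to[0,1]$ supported in $K_i$ and equal to $1$ on its middle third, and put

$$\chi_n(x,a,m)=1-\prod_{i\le n:\ K_i\subset O_{x,a}}\big(1-\beta_i(m)\big).$$

The condition $K_i\subset O_{x,a}$ is measurable in $x$. Indeed, it says that for some rationals $r<s$ in $\mathcal U$, the interval $K_i$ lies between $f(x,a,r)$ and $f(x,a,s)$, and $\inf_{[r,s]}|\partial_uf(x,a,\cdot)|>0$.

Fix $u_0\in\mathcal U$. Set $G_n(x,a,m)_a=m$ and, for $b\ne a$,

$$G_n(x,a,m)_b=\chi_n\,G^*(x,a,m)_b+(1-\chi_n)\,f(x,b,u_0)\in I_b.$$

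This generator is $C^1$ in $m$, because $\chi_n(x,a,\cdot)$ has compact support in $O_{x,a}$. At each point of $O_{x,a}$, we have $\chi_n=1$ for all large $n$. So the completed vectors $Z^n$ and $Z^*$ of $G_n$ and $G^*$ differ on an event $E_n$ of probability $\varepsilon_n\to0$.

Write $\mathrm I$ for mutual information and $\mathrm H$ for entropy. By step (i) above, $\mathcal L(G_n)-c=\mathrm I(A;Z^n\mid X)$. The chain rule bounds this by

$$\mathrm I(A;Z^*\mid X)+\mathrm H(\mathbf 1_{E_n})+\mathrm I(A;Z^n\mid X,Z^*,\mathbf 1_{E_n}).$$

The first term is zero, and the second tends to zero. The third is at most $\varepsilon_n\log k$, because $Z^n=Z^*$ outside $E_n$. Hence $\mathcal L(G_n)\to c$. ∎
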